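\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Event Triggering under Unknown Time-Varying Delays: The Exact Worst-Case Update Rate of Fully Actuated Linear and Generic Nonlinear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the input of a time-delay system must be updated if the system is to be stabilized for all bounded time-varying delays, with no restriction on how fast they vary. The plant is fully actuated, and it is either linear or continuously differentiable with an irreducible linearization. The infimum of the worst-case average update rate over all causal controllers is then $1/h^*$, where $h^*$ is the horizon at which an $L^1$ joint spectral radius of the linearization crosses one. Periodic impulses approach this value. For nonlinear plants they do so locally, and one threshold event makes the result global. Hence event triggering, held feedback and model-based inputs save no updates in the worst case. Neither hypothesis can be dropped. In particular, for a family of three-dimensional single-input linear plants with large delay bounds, event triggering beats every fixed schedule by an unbounded factor.
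\end{abstract}

\section{Introduction}\label{Sec1}

The purpose of event-triggered control is to update the input less often than a clock would. For delay-free systems, the relative threshold rule of Tabuada~\cite{Tab} gives stability together with a positive inter-event time. Zhang and Gharesifard~\cite{ZG} showed that this rule can be Zeno for a scalar linear equation with a state delay. They repaired it by imposing a dwell time $h$ and applying an impulse whenever the trigger fires too early. Their analysis is of Razumikhin type, so it covers all bounded time-varying delays and does not use the delay bound. They derive a range of admissible $h$, and they present the reduced number of updates, relative to periodic impulses, as an advantage of the hybrid scheme.

Later work excluded Zeno behavior by time-dependent thresholds instead of impulses~\cite{ZGB1,ZGB2,Z,JZ}. These results are sufficient conditions for particular rules. Where event and time triggering are compared, as in~\cite{ZG,ZB}, the periodic competitor also comes from a sufficient condition. Two basic questions are therefore left open. What is the smallest update rate at which a system with unknown delays can be stabilized? Does event triggering lower that rate?

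Related questions have been answered for delay-free plants. Event triggering improves the variance of a first-order stochastic system at a given sampling rate~\cite{AB}, and event times carry information over rate-limited channels~\cite{KTCF}. The closest result in spirit to ours is that of Antunes and Hespanha~\cite{AH}. For discrete-time linear systems, and under some regularity assumptions, they prove that event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. Their adversary injects an external disturbance. Similarly, in the necessity proofs for the $\ell^1$ small-gain condition~\cite{DO,SD}, the perturbation can generate any signal that is small compared with the past output.

An unknown delay is a weaker opponent. It can only replay states that have occurred, and only recent ones. The controller influences which states occur. It may try to confine them to a thin or one-sided set, or to erase them with a burst of updates and then rest. A lower bound on the update rate has to defeat all such strategies.

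We obtain three results. The first is a number $h^*$, defined by the linearization, such that every fully actuated $C^1$ plant is globally stabilized, for any $h<h^*$ and all bounded delays, by impulses that are eventually $h$-periodic (Theorem~\ref{Th.up}). The second and main result is the converse. If the plant is linear or has an irreducible linearization, no causal controller keeps it stable for all bounded delays at a worst-case average rate below $1/h^*$ (Theorem~\ref{Th.low}). The controller may know the delay bound and the past delays, and each update may carry a whole input signal. The third result shows that full actuation matters: for a family of single-input plants, the ratio of the optimal time-triggered rate to the optimal event-triggered rate is unbounded (Theorem~\ref{Th.gap}). All rates are worst-case rates over delays that may vary arbitrarily fast.

\section{Preliminaries}\label{Sec2}

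We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\varphi\|$ for the supremum norm of a function. Consider
\begin{equation}\label{sys}
\dot x(t)=f\big(x(t),x(t-r_1(t)),\dots,x(t-r_k(t))\big)+Bu(t),\qquad t\ge0,
\end{equation}
where $x(t)\in\R^n$, $B$ is a constant matrix, and $f$ is $C^1$ with $f(0)=0$. The delay $r=(r_1,\dots,r_k)$ belongs to the set $\D_\tau$ of Borel functions $[0,\infty)\to[0,\tau]^k$. The initial function $\varphi$ is continuous on $[-\tau,0]$, with $x=\varphi$ on $[-\tau,0)$ and $x(0^-)=\varphi(0)$. An \emph{input} is a locally bounded Borel function plus a locally finite sum of Dirac masses. A mass $v$ at time $s$ causes the jump $x(s)-x(s^-)=Bv$, and solutions are right-continuous. The plant is \emph{fully actuated} if $\rank B=n$.

\begin{definition}
A \emph{controller} assigns to each pair $(\varphi,r)$ a finite or infinite sequence of update times $0\le t_1<t_2<\cdots$ with no finite accumulation point. At $t_i$ it issues a \emph{command}, which is an input on $[t_i,\infty)$ and is executed until the next update. Before $t_1$ the input is zero. We require causality: the updates in $[0,t]$ and their commands depend only on $\varphi$ and on the restriction of $r$ to $[0,t)$. A controller is \emph{time-triggered} if its update times do not depend on $(\varphi,r)$.
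\end{definition}

In the hybrid scheme of~\cite{ZG}, a command is a constant together with at most one impulse. The definition also covers dynamic triggers, self-triggering and model-based holds. Let $U(T)$ be the number of updates in $[0,T]$.

\begin{definition}
A controller is \emph{stable on $\D_\tau$} if for each $R>0$ there is $\delta>0$ such that, whenever $\|\varphi\|\le\delta$ and $r\in\D_\tau$, the solution exists and satisfies $|x(t)|\le R$ for all $t\ge0$. It is \emph{stabilizing} if, in addition, $x(t)\to0$ for all small $\varphi$ and all $r\in\D_\tau$. Its \emph{worst-case rate} is
\[
\lim_{\delta\downarrow0}\ \sup_{\|\varphi\|\le\delta,\ r\in\D_\tau}\ \limsup_{T\to\infty}\frac{U(T)}{T}.
\]
We denote by $\rho_e(\tau)$ the infimum of this rate over all stabilizing controllers, and by $\rho_t(\tau)$ the infimum over the time-triggered ones.
\end{definition}

Let $A,A_1,\dots,A_k$ be the partial Jacobians of $f$ at the origin, and put $M_j(s)=e^{As}A_j$. For $h>0$ and a continuous positively homogeneous function $N:\R^n\to\R$, define
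\[
(\T_hN)(\ell)=\sum_{j=1}^k\int_0^hN\big(M_j(s)^\top\ell\big)\,ds .
\]
The operator $\T_h$ is linear and order preserving, and it maps seminorms to seminorms. Set
\begin{equation}\label{hstar}
g(h)=\inf_{N\text{ a norm}}\ \max_{|\ell|=1}\frac{(\T_hN)(\ell)}{N(\ell)},
\qquad h^*=\sup\{h>0: g(h)<1\},
\end{equation}
with the convention $1/\infty=0$. Part (i) below identifies $g(h)$ as the $L^1$ joint spectral radius, or $1$-radius, of the family $\{M_j(s)\}$. This quantity and its description by norms are known for finite families of matrices~\cite{Jia,Pr}. We include the short proof.

\begin{lemma}\label{L.g}
Let $h'>h>0$.
\begin{itemize}
\item[(i)] $\displaystyle g(h)=\lim_{m\to\infty}\Big(\sum_{j_1,\dots,j_m}\int_{[0,h]^m}|M_{j_1}(s_1)\cdots M_{j_m}(s_m)|\,ds\Big)^{1/m}$.
\item[(ii)] There is $c>0$ such that, for every seminorm $N$ and every $\lambda\in(0,h]$,
\[
\T_{h'}N\ge(1+c)\,\T_hN\qquad\text{and}\qquad \T_\lambda N\ge c\lambda^n\,\T_hN .
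\]
\item[(iii)] We have $h^*\in(0,\infty]$. Moreover $g(h)<1$ for $h<h^*$, and $g(h)>1$ for $h>h^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $N_0=|\cdot|$ and $a_m=\max_{|\ell|=1}(\T_h^mN_0)(\ell)$. The sequence $a_m$ is submultiplicative, and the sum in (i) lies between $a_m$ and $na_m$. If $\T_hN\le\theta N$ for a norm $N$, then $a_m=O(\theta^m)$. Conversely, if $\theta>\lim a_m^{1/m}$, then $N=\sum_{m\ge0}\theta^{-m}\T_h^mN_0$ is a norm with $\T_hN\le\theta N$.

(ii) Let $Y$ be the $n$-dimensional solution space of $\chi(d/ds)\psi=0$, where $\chi$ is the characteristic polynomial of $A$. Its elements are analytic. Hence for each nondegenerate compact interval $I$ there is $c_I>0$ with
\[
\int_I|\psi|\ge c_I\max_{[0,h]}|\psi|,\qquad\psi\in Y.
\]
For $I=[0,\lambda]$ we can take $c_I$ proportional to $\lambda^n$. Indeed, $s\mapsto\psi(\lambda s)$ solves a monic equation of order $n$ whose coefficients are continuous in $\lambda\in[0,h]$. By compactness, $\int_0^1|\psi(\lambda s)|\,ds\ge c'\sum_{i<n}\lambda^i|\psi^{(i)}(0)|$ with $c'>0$ independent of $\lambda$.

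A seminorm has the form $N(\xi)=\max_{v\in E}|\xi^\top v|$ with $E$ compact. Thus $N(M_j(s)^\top\ell)$ is a maximum of functions $|\psi(s)|$ with $\psi\in Y$. Its integral over $I$ is therefore at least $c_I/h$ times its integral over $[0,h]$. Take $I=[h,h']$ and $I=[0,\lambda]$, and sum over $j$.

(iii) Clearly $g(h)\to0$ as $h\to0$. By (ii), $g$ is nondecreasing, and it is strictly increasing where it is positive.
\end{proof}

Part (i) gives closed formulas in two common cases. If $A_j=b_jc^\top$ for all $j$, the norm of each product factorizes, and
\begin{equation}\label{rankone}
g(h)=\sum_j\int_0^h|c^\top e^{As}b_j|\,ds .
\end{equation}
If $A$ is Metzler and all $A_j$ are nonnegative, we may use the sum of the entries in place of the matrix norm. Then $g(h)$ is the spectral radius of $\int_0^he^{As}ds\,\sum_jA_j$.

The lower bound will use the following hypothesis.

\begin{assumption}\label{A1}
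Either $f$ is linear, or the linearization is \emph{irreducible}: no subspace other than $\{0\}$ and $\R^n$ is invariant under all the matrices $M_j(s)$, $s\ge0$.
\end{assumption}

By analyticity, it makes no difference if $s$ is restricted to $[0,h]$. Irreducibility is automatic for $n=1$. It also holds when $A_1$ is invertible and shares no nontrivial invariant subspace with $A$, so it is a generic property.

\section{The Minimal Update Rate}\label{Sec3}

Subsection~\ref{S.up} gives a controller for each $h<h^*$. Subsection~\ref{S.trial} describes what the delays can do in an interval without updates. Subsection~\ref{S.low} turns this into a lower bound for all controllers.

\subsection{A Hybrid Strategy below the Threshold}\label{S.up}

Suppose that $\rank B=n$, so that one impulse can move the state to zero. Given $h>0$, a norm $V$ and a threshold $R_0\in(0,\infty]$, consider the following rule.

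\medskip
\noindent\rule{\textwidth}{0.8pt}

\noindent\textbf{Reset strategy}
\begin{enumerate}
\item Put $t_1=0$ and $t_{i+1}=\min\big\{t_i+h,\ \inf\{t>t_i:V(x(t^-))=R_0\}\big\}$.
\item At each $t_i$, apply an impulse that gives $x(t_i)=0$. Use no other input.
\end{enumerate}
\noindent\rule{\textwidth}{0.8pt}
\medskip

The analysis is a small-gain argument of the Razumikhin kind (cf.~\cite{Teel}), carried out in a nearly optimal norm.

\begin{theorem}\label{Th.up}
Let $\rank B=n$ and $0<h<h^*$. There are a norm $V$, a threshold $R_0$ and $\theta\in(0,1)$ such that the following holds for every $\tau>0$ and $r\in\D_\tau$.
\begin{itemize}
\item[(i)] If $R:=\max_sV(\varphi(s))\le R_0$, then all inter-update times equal $h$, and $V(x(t))\le\theta^{t/(\tau+h)}R$ for $t\ge0$.
\item[(ii)] For every $\varphi$ there is no Zeno behavior, $t_{i+1}=t_i+h$ whenever $t_i\ge\tau$, and $x(t)\to0$ exponentially.
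\end{itemize}
If $f$ is linear, one can take $R_0=\infty$.
\end{theorem}

\begin{proof}
Choose $0<\theta_0<\theta<1$ and a norm $N$ with $\T_hN\le\theta_0N$. Let $V$ be the dual norm of $N$. If $V(p_j(s))\le R$ for all $j$ and $s$, and $0\le t\le h$, then
\[
\ell^\top\sum_j\int_0^tM_j(s)p_j(s)\,ds\le R\,(\T_hN)(\ell)\le\theta_0R\,N(\ell).
\]
So the sum of integrals has $V$-norm at most $\theta_0R$. When all arguments of $f$ have $V$-norm at most $R$, the nonlinear remainder of $f$ is $o(R)$. Choose $R_0$ so that, for $R\le R_0$, this remainder contributes at most $(\theta-\theta_0)R$ to the variation of constants formula over a time $h$.

Suppose that $V(x)\le R$ on $[t_i-\tau,t_i]$, where $0<R\le R_0$ is finite. Since $x(t_i)=0$, we get $V(x(t^-))\le\theta R$ for $t\in(t_i,t_{i+1}]$, as long as $V(x)\le R$ up to time $t$. By continuity, $V(x)$ cannot reach $R$ in this interval. Hence $t_{i+1}=t_i+h$, and by induction $V(x(t))\le\theta R$ for all $t\ge t_i$. The argument can be restarted with $\theta R$ at an update in $[t_i+\tau,t_i+\tau+h]$. This proves (i), the case $R=0$ being trivial.

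For arbitrary $\varphi$, the rule keeps $V(x(t))\le R_0$ for $t\ge0$. If $R_0<\infty$, then $\dot x$ is bounded between updates, so the inter-update times have a positive lower bound. The preceding paragraph then applies with $R=R_0$ at every $t_i\ge\tau$. If $R_0=\infty$, (ii) is contained in (i).
\end{proof}

\subsection{Replaying the Past between Updates}\label{S.trial}

Fix $h>h^*$. For a finite nonempty set $S\subset\R^n$, define the seminorm
\[
N_S(\ell)=\max_{p\in S}\ell^\top p-\min_{p\in S}\ell^\top p .
\]
It is the width of $S$ in the direction $\ell$. The next lemma finds a direction in which $\T_h$ increases the width by a fixed fraction of a diameter. The constants do not depend on the shape or position of $S$.

\begin{lemma}\label{L.geo}
There are an orthogonal projection $P\ne0$ and a constant $c>0$ with the following property. For every finite nonempty $S\subset\R^n$ there is a unit vector $\ell\in\range P$ such that
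\begin{equation}\label{expand}
(\T_hN_S)(\ell)\ge N_S(\ell)+4c\,D(S),\qquad\text{where } D(S)=\diam(PS).
\end{equation}
If the linearization is irreducible, one can take $P=I$.
\end{lemma}

\begin{proof}
Write $g=g(h)>1$, and identify positively homogeneous functions with their restrictions to the unit sphere. The set $\{gN-\T_hN: N\text{ a seminorm}\}$ is a convex cone. It contains no strictly positive function. Otherwise the corresponding $N$ would be a norm with $\max(\T_hN/N)<g$, contrary to~\eqref{hstar}.

The strictly positive continuous functions form an open convex cone. By the Hahn--Banach and Riesz theorems, there is a nonzero positive measure $\nu$ on the sphere such that
\begin{equation}\label{nu}
\int\T_hN\,d\nu\ge g\int N\,d\nu\qquad\text{for every seminorm }N.
\end{equation}
Let $\mu$ be the probability measure proportional to the positive functional $\psi\mapsto\sum_{i=0}^{n-1}\int\T_h^i\psi\,d\nu$. Since $\T_h$ preserves seminorms, $\mu$ also satisfies~\eqref{nu}.

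Let $P$ be the orthogonal projection onto the span of $\supp\mu$. The seminorm $v\mapsto\int|\ell^\top v|\,d\mu(\ell)$ has kernel $\ker P$, so it is at least $c_0|Pv|$ for some $c_0>0$. Consequently
\[
\int(\T_hN_S-N_S)\,d\mu\ge(g-1)\int N_S\,d\mu\ge(g-1)c_0D(S).
\]
Some $\ell\in\supp\mu$ therefore satisfies~\eqref{expand} with $4c=(g-1)c_0$.

Finally, let $v\in\ker P$ be nonzero. By the definition of $\mu$, each $\ell\in\supp\nu$ is orthogonal to all vectors $M_{j_1}(s_1)\cdots M_{j_i}(s_i)v$ with $0\le i<n$ and $s_1,\dots,s_i\in[0,h]$. The span of these vectors grows strictly with the allowed length $i$ until it becomes invariant. In the irreducible case it is therefore $\R^n$, which is a contradiction.
\end{proof}

Let $\varepsilon\in(0,1]$. Compose the nonlinear remainder of $f$ with the radial retraction of each argument onto a small ball $\{|x|\le R_\varepsilon\}$. This gives a map $\tilde f$ that equals $f$ when all arguments lie in the ball, and whose remainder is globally $\varepsilon$-Lipschitz in each argument. For linear $f$ we take $\tilde f=f$, $\varepsilon=0$ and $R_\varepsilon=1$.

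Suppose that the delays have been chosen on $[0,a)$. By causality, the solution up to time $a$ and the command then in force are determined. For a choice of delays on $[a,a+\lambda]$, the \emph{predicted state} is the value at $a+\lambda$ obtained by continuing this command, with $\tilde f$ in place of $f$. We call such a choice a \emph{trial}. The trial \emph{succeeds} if no update occurs in $(a,a+\lambda]$. If it succeeds and the solution stays in the ball, the true state $x(a+\lambda)$ equals the predicted one.

\begin{lemma}\label{L.trial}
There is $C_1$, depending only on $h$ and the linearization, with the following property. Let $0<\lambda\le h$, $|\ell|=1$ and $\zeta>0$. Let $S$ be a finite nonempty set of states $x(s)$ with $a+\lambda-\tau\le s\le a$. There are two trials on $[a,a+\lambda]$ whose predicted states $x^+,x^-$ satisfy
\begin{equation}\label{trial}
\ell^\top(x^+-x^-)\ge(\T_\lambda N_S)(\ell)-C_1\varepsilon\lambda\diam S-\zeta .
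\end{equation}
Their delays are $C^\infty$, take values in $[0,\tau]$, and vanish near both endpoints.
\end{lemma}

\begin{proof}
Let $p_j^+(t)$ maximize and $p_j^-(t)$ minimize $\ell^\top M_j(a+\lambda-t)p$ over $p\in S$. By analyticity, they can be chosen with finitely many switches. Choose the delays so that $t-r_j^\pm(t)$ is a recorded time at which the state was $p_j^\pm(t)$.

Both predictions use the same command. Their difference $z$ therefore satisfies
\[
\dot z=Az+\sum_jA_j(p_j^+-p_j^-)+e,\qquad z(a)=0,\qquad |e|\le\varepsilon(|z|+k\diam S).
\]
Gronwall's inequality bounds $|z|$ by a constant times $\diam S$. Variation of constants now gives~\eqref{trial} with $\zeta=0$.

These delays are piecewise affine. We can make them smooth and zero near the endpoints by changing them on a set of arbitrarily small measure, keeping their values in $[0,\tau]$. The history is bounded and $\tilde f$ is globally Lipschitz. By Gronwall's inequality again, the resulting change in $x^\pm$ is arbitrarily small.
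\end{proof}

\subsection{A Lower Bound for All Controllers}\label{S.low}

The delays will choose, between two continuations, the one that leaves the range of the recorded states. A device of this kind appears in the impossibility theorem of Xie and Guo~\cite{XG} for scalar adaptive control. Here it is combined with Lemma~\ref{L.geo}, a packing argument, and a step that replaces recorded states before they become too old.

\begin{theorem}\label{Th.low}
Suppose that Assumption~\ref{A1} holds, and let $h>h^*$. There are constants $C$ and $\tau_0$, depending only on $f$ and $h$, with the following property. Let $\tau\ge\tau_0$, let $B$ be arbitrary, and consider any controller that is stable on $\D_\tau$. Then there are arbitrarily small initial functions for each of which some $C^\infty$ delay $r\in\D_\tau$ gives
\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac{U(T)}T\ge\frac1h-C\,\frac{\ln\tau}{\tau}.
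\end{equation}
\end{theorem}

\begin{proof}
Take $P$, $c$ and $D$ from Lemma~\ref{L.geo}. If $f$ is linear, then $\varepsilon=0$. Otherwise $P=I$, so $\diam S=D(S)$. In both cases the error term in~\eqref{trial} equals $C_1\varepsilon\lambda D(S)$. We first construct two kinds of trials for a set $S$ as in Lemma~\ref{L.trial} with $D(S)>0$.

\smallskip
\underline{Step 1: long trials.} We require $C_1\varepsilon h\le c$. Apply Lemma~\ref{L.trial} with $\lambda=h$, $\zeta=cD(S)$ and the vector $\ell$ of~\eqref{expand}. Then
\[
\ell^\top(x^+-x^-)\ge N_S(\ell)+2cD(S).
\]
Hence $\ell^\top x^+\ge\max_S\ell^\top p+cD(S)$ or $\ell^\top x^-\le\min_S\ell^\top p-cD(S)$. Since $\ell\in\range P$, one of the two trials has a predicted state $x'$ with
\begin{equation}\label{long}
|P(x'-p)|\ge cD(S)\qquad\text{for all }p\in S .
\end{equation}

\underline{Step 2: short trials.} We claim that there are constants $c_2>0$ and $0<\lambda_0\le\min\{h,1\}$ such that, for every $\lambda\in(0,\lambda_0]$, some trial on $[a,a+\lambda]$ has a predicted state $x'$ with
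\begin{equation}\label{short}
|P(x'-x(a))|\ge c_2\lambda^nD(S).
\end{equation}
By the triangle inequality, it suffices to obtain $|P(x^+-x^-)|\ge2c_2\lambda^nD(S)$. For linear $f$ this follows from~\eqref{expand}, Lemma~\ref{L.g}(ii) and~\eqref{trial}.

For nonlinear $f$, note that $\bigcap_j\ker A_j$ is invariant under all $M_j(s)$. It is not $\R^n$, because $h^*<\infty$, so it is $\{0\}$. Thus $\max_j|A_jv|\ge c_1|v|$ for some $c_1>0$. Let $v$ be a difference of two points of $S$ with $|v|=D(S)$, and put $\ell=A_jv/|A_jv|$ for a maximizing $j$. Choose $\lambda_0$ so that $|e^{As}-I|\le1/2$ on $[0,\lambda_0]$. Then $(\T_\lambda N_S)(\ell)\ge c_1\lambda D(S)/2$. The claim follows from~\eqref{trial} if $C_1\varepsilon\le c_1/4$. We fix $\varepsilon$ to meet this requirement and that of Step~1.

\smallskip
\underline{Step 3: construction of the delays.} Choose $K$ so large that any $K$ points of $\R^n$ with mutual distances at least $c$ have diameter at least $2$. Let $\tau_0=\max\{4h,2\}$, $Q=\lfloor\tau/(2h)\rfloor$ and $\Theta=Qh$. Divide time into windows $(i\Theta,(i+1)\Theta]$, $i\ge0$. Divide each window into $Q$ cells of length $h$, open on the left and closed on the right. Let $U_i$ be the number of updates in window $i$.

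Take $\varphi$ with $P\varphi(-\Theta)\ne P\varphi(-\Theta/2)$. By stability, if $\varphi$ is small enough, then $|x(t)|\le R_\varepsilon$ for all $t\ge-\tau$ and all delays in $\D_\tau$. Successful trials then end at their predicted states.

At time $i\Theta$ we will have a finite set $S_i$ of states recorded during $[(i-1)\Theta,i\Theta]$, with $D_i:=D(S_i)>0$. Since $2\Theta\le\tau$, these states can be replayed throughout window $i$. We start with $S_0=\{\varphi(-\Theta),\varphi(-\Theta/2)\}$.

In the first cell of window $i$, run consecutive short trials based on $S_i$, of lengths $\lambda_0/(m(m+1))$ for $m=1,2,\dots$. These lengths sum to $\lambda_0\le h$. Each failed trial contains an update, and updates do not accumulate. Hence there is a first success, and its index is at most $U_i+1$. Set the delays to zero for the rest of the cell. Let $S$ consist of the states at the two ends of the successful trial. By~\eqref{short},
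\begin{equation}\label{renew}
D(S)\ge c_2\lambda_0^n(U_i+2)^{-2n}D_i .
\end{equation}

In each remaining cell, run a long trial based on the current set $S$. If it succeeds, add its final state to $S$. Whenever $K$ states have been added, discard all the others and restart the count. Adding states does not decrease $D(S)$. So if $D$ was its value at the start of the count, \eqref{long} shows that the projections of the $K$ new states have mutual distances at least $cD$. Their diameter is then at least $2D$.

At the end of the window put $S_{i+1}=S$. All its elements were recorded during $[i\Theta,(i+1)\Theta]$. This defines a $C^\infty$ delay $r\in\D_\tau$ on $[0,\infty)$.

\smallskip
\underline{Step 4: counting the updates.} At least $Q-1-U_i$ long trials succeed in window $i$. Hence $D(S)$ is doubled at least $(Q-1-U_i)/K-1$ times. Together with~\eqref{renew}, this gives constants $\alpha,\beta>0$, depending only on $f$ and $h$, such that
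\begin{equation}\label{balance}
\ln D_{i+1}\ge\ln D_i+\alpha(Q-U_i)-\beta\ln(U_i+2).
\end{equation}
The numbers $D_i$ are bounded by $2R_\varepsilon$. Let $\bar U_m$ be the mean of $U_0,\dots,U_{m-1}$. Summing~\eqref{balance} and using the concavity of the logarithm, we obtain
\[
\alpha(Q-\bar U_m)-\beta\ln(\bar U_m+2)\le\frac1m\ln\frac{2R_\varepsilon}{D_0}.
\]
For each $m$, either $\bar U_m\ge Q$ or $\ln(\bar U_m+2)\le\ln(Q+2)$. Therefore
\[
\liminf_{m\to\infty}\bar U_m\ge Q-\frac\beta\alpha\ln(Q+2).
\]
Division by $\Theta=Qh$ gives~\eqref{lower}.
\end{proof}

Inequality~\eqref{balance} explains why bursts do not help. The recorded set grows exponentially in the number of cells without updates, while extra updates shrink it only polynomially. Letting $h\uparrow h^*$ in Theorem~\ref{Th.up}(i), and $\tau\to\infty$ followed by $h\downarrow h^*$ in Theorem~\ref{Th.low}, we obtain the exact rate.

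\begin{corollary}\label{Cor}
Suppose that $\rank B=n$ and Assumption~\ref{A1} holds. Then $\rho_e(\tau)\le\rho_t(\tau)\le1/h^*$ for every $\tau$, and
\[
\lim_{\tau\to\infty}\rho_e(\tau)=\lim_{\tau\to\infty}\rho_t(\tau)=\frac1{h^*}.
\]
In particular, among rules that are stabilizing for every $\tau$, the infimum of the worst-case rate over all bounded delays is $1/h^*$. The supremum of the dwell times that such rules can guarantee near the origin is $h^*$.
\end{corollary}

\begin{remark}
Full actuation is implicit in the impulse condition of~\cite[Theorem~2]{ZG}, if that condition is imposed at all states with a time-independent Lyapunov function. The condition says that an impulse reduces the Lyapunov function by a fixed factor. Iterating the impulse map then sends any $x$ to zero within the closed set $x+\range B$, so $\range B=\R^n$.
\end{remark}

\begin{remark}
For linear plants, Corollary~\ref{Cor} extends to some underactuated cases. Suppose that a subspace $E\subset\bigcap_j\ker A_j$ satisfies $E+\range B=\R^n$, and that $A+BF$ leaves $E$ invariant and is Hurwitz on it for some $F$. Let $\Pi$ be a projection onto $E$ with kernel in $\range B$. Every $h$ time units, apply the impulse $x\mapsto\Pi x$ and the input $F\hat x(t)$, where $\hat x(t)=e^{(A+BF)(t-t_i)}x(t_i)$. Put $\hat x=0$ for $t<0$. Since $A_j\hat x=0$, the difference $x-\hat x$ is the periodically reset solution of Theorem~\ref{Th.up}. It decays exponentially for $h<h^*$. So does $\hat x$, which solves a stable equation with jumps $\Pi(x-\hat x)(t_i^-)$.
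\end{remark}

\section{Illustrative Examples}\label{Sec4}

\subsection{A Scalar System}

The example of~\cite{ZG}, with its delay allowed to vary, is
\[
\dot x(t)=-0.1\,x(t-r(t))+u(t).
\]
Formula~\eqref{rankone} gives $g(h)=0.1h$, so $h^*=10$. With the feedback gain used there, the conditions of~\cite{ZG} admit only dwell times below $1.27$, and the simulations use $0.666$. By Theorem~\ref{Th.up}, periodic resets with any period below $10$ work for all bounded delays. By Theorem~\ref{Th.low}, no choice of gain, trigger or impulse law guarantees a longer average inter-update time than $10$ for all bounded delays. This does not exclude savings for a particular delay, such as the constant one simulated in~\cite{ZG}.

\subsection{A Nonlinear System with a Reducible Linearization}

Assumption~\ref{A1} cannot be omitted from Theorem~\ref{Th.low}. Take $B=I$ and
\begin{align*}
\dot x_1&=x_2-x_3x_4+u_1, & \dot x_2&=x_3+x_4\,x_1(t-r(t))+u_2,\\
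\dot x_3&=x_1(t-r(t))+u_3, & \dot x_4&=u_4 .
\end{align*}
Formula~\eqref{rankone} gives $g(h)=h^3/6$, so $h^*$ is finite.

For $\varphi\ne0$ let $\lambda=\min\{1,\|\varphi\|\}$. At the times $0,\lambda,2\lambda,\dots$, reset the state to zero and hold $u=(0,0,0,1)^\top$. Between resets, $x_2-x_3x_4$ has zero derivative. Hence $x_1(t)=0$ for $t\ge0$, and each other coordinate is bounded by $\|\varphi\|$. At the first reset after time $\tau$, switch to $u=0$ and stop updating. The state remains zero. Thus $\rho_e(\tau)=0$ for every $\tau$.

\subsection{Comparison with Time Triggering without Full Actuation}

Let $\kappa(t)=e^{-t}\sin t$ and $G=\int_0^\infty|\kappa|$. Then $2G>2\int_0^\infty\kappa=1$. For $\delta>0$, consider the linear single-input plant with state $(y,\dot y,z)$ given by
\begin{equation}\label{gap}
\ddot y+2\dot y+2y=d,\qquad \dot z=d+u,\qquad
d(t)=\frac{(y+z)(t-r_1(t))+(y-z)(t-r_2(t))}{2(G+3\delta)} .
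\end{equation}
The first equation has impulse response $\kappa$. Frequent updates are needed only while $|y|$ is close to its largest possible value. This happens rarely, but the delays decide when.

\begin{theorem}\label{Th.gap}
There are absolute constants $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, system~\eqref{gap} satisfies
\[
\rho_e(\tau)\le C\delta^{-1/2}\quad\text{for every }\tau,\qquad
\rho_t(\tau)\ge\frac1{6\delta}\quad\text{for all sufficiently large }\tau .
\]
The first bound is achieved by event-triggered impulses, designed using $\tau$, that give global exponential stability.
\end{theorem}

\begin{proof}
\underline{Event triggering.} In this part, $c$ and $C$ denote positive absolute constants. Fix $s_0\in(0,1/2)$ with $c_0:=(2-2s_0)(G-s_0)-1>0$. Choose $\gamma\in(0,s_0]$ such that
\[
\int_0^\infty e^{\gamma t}|\kappa(t)|\,dt\le G+\frac\delta2,\qquad e^{\gamma\tau}(G+2\delta)\le G+3\delta .
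\]
For $\varphi\neq0$, put $m(t)=m_0e^{-\gamma t}$, where $m_0$ is a large multiple of $\|\varphi\|/\delta$. We choose the multiple so that $|y|+|z|<Gm_0$ on $[-\tau,0]$, and so that the unforced response of $y$ and its derivative are bounded by $\delta m(t)/2$. The rule is to reset $z$ to zero whenever $|y|+|z|$ reaches $(G+2\delta)m(t)$.

As long as $|y|+|z|\le(G+2\delta)m$, we have $|d|\le m$. It follows that $|y|\le(G+\delta)m$ and $|\dot y|\le Cm$. Put
\[
\xi=y/m,\qquad \sigma=G+2\delta-|\xi|\ge\delta .
\]
Between updates, $\xi$ and $z/m$ have derivatives bounded by $C$. An update occurs when $|z|/m=\sigma$, so $t_{i+1}-t_i\ge c\,\sigma(t_i)\geq c\delta$. Thus there is no Zeno behavior, the bounds hold for all time, and the closed loop is globally exponentially stable. Since $\sigma$ is Lipschitz, we also get $\int_{t_i}^{t_{i+1}}dt/\sigma\ge c$. Hence
\begin{equation}\label{count}
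U(T)\le1+C\int_0^T\frac{dt}{\sigma(t)} .
\end{equation}

We next show that $\sigma$ is rarely small. The function $\xi$ satisfies
\[
\ddot\xi+(2-2\gamma)\dot\xi+(2-2\gamma+\gamma^2)\xi=d/m .
\]
Let $\psi$ be either of the positive functions $G+2\delta\mp\xi$. On the set $\{\psi<s_0\}$ we have
\begin{equation}\label{convex}
\ddot\psi+(2-2\gamma)\dot\psi\ge c_0 .
\end{equation}
On each component of this set, $e^{(2-2\gamma)t}\dot\psi$ is increasing. So, for $s\le s_0/2$, the part of the component where $\psi\le s$ is an interval. Let $[t_0,t_0+b]$ lie in that interval. Multiply~\eqref{convex} by $\sin^2(\pi(t-t_0)/b)$ and integrate by parts. This gives $c_0b/2\le Cs(1+1/b)$, and hence $b\le C\sqrt s$.

Since $\psi$ is Lipschitz, each component that meets $\{\psi\le s_0/2\}$ has length at least $c$. Therefore the set $\{t\le T:\sigma(t)\le s\}$ has measure at most $C(T+1)\sqrt s$. For $s>s_0/2$ this bound is trivial. It follows that
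\[
\int_0^T\frac{dt}{\sigma(t)}\le C(T+1)\int_\delta^\infty s^{-3/2}\,ds=2C(T+1)\delta^{-1/2}.
\]
With~\eqref{count}, this proves the first bound.

\smallskip
\underline{Time triggering.} Let $\delta\le1/25$ and $h=5\delta$, so that $\int_0^h|\kappa|\le\delta/2$. Choose an integer $J\ge2$ such that $L=Jh\ge1$ and $G':=\int_h^L|\kappa|\ge G-\delta$. Fix a stable time-triggered controller, and use the windows and cells of the proof of Theorem~\ref{Th.low}. Call a cell \emph{free} if it contains no update. The free cells are known in advance.

For a finite set $S$ of recorded states, let
\[
W(S)=\osc_S(y+z)+\osc_S(y-z),
\]
where $\osc$ denotes the maximum minus the minimum. This quantity is comparable to the diameter of $S$ in the $(y,z)$-plane. By replaying states of $S$, the delays can switch $d$ between two values $\bar d\pm a$, where $a=W(S)/(4(G+3\delta))$.

Let $(t-h,t]$ be a free cell. For signs $p,q\in\{\pm1\}$, consider
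\[
d(s)=\bar d+pa\operatorname{sign}\kappa(t-s)\ \text{ on }[t-L,t-h),\qquad d(s)=\bar d+qa\ \text{ on }[t-h,t),
\]
with $\operatorname{sign}0=1$. The state at time $t-h$ and the command in force during the cell do not depend on $q$. Hence, for some numbers $y_0$ and $z_{\pm1}$,
\[
y(t)=y_0+paG'+qa\int_0^h\kappa,\qquad z(t)=z_p+qah .
\]
Subtract the value of $y+z$ at $(p,q)=(-1,-1)$ from its value at $(1,1)$. Subtract the value of $y-z$ at $(-1,1)$ from its value at $(1,-1)$. In the sum of these two differences the numbers $z_{\pm1}$ cancel, and we obtain
\[
4a(G'+h)\ge4a(G+4\delta)=W(S)+4a\delta .
\]
So, for one of the four choices, $y+z$ or $y-z$ ends at distance at least $a\delta$ outside the interval spanned by its values on $S$. This replaces~\eqref{long}. As before, a fixed number of such trials, depending on $\delta$, yields a set of new states on which $W$ has at least doubled.

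At the start of each window, hold $d$ at one of the values $\bar d\pm a$ for one unit of time. The input does not enter the equation for $y$, so one of the two choices changes $y$ by at least $a\int_0^1\kappa$. The two endpoint states therefore retain a fixed fraction of $W(S)$. This replaces~\eqref{renew}.

After the first $2J$ cells of window $i$, at least $Q-2J-U_i$ free cells remain. One residue class modulo $J$ contains at least a fraction $1/J$ of them, and the corresponding trials do not overlap. Start from a small $\varphi$ with $W(S_0)>0$. We obtain
\[
\ln W(S_{i+1})\ge\ln W(S_i)+\alpha(Q-U_i)-\beta,
\]
with $\alpha,\beta>0$ depending only on $\delta$. Stability keeps $W(S_i)$ bounded. As in Step~4, $\liminf U(T)/T\ge(1-\beta/(\alpha Q))/h$. This is at least $1/(6\delta)$ when $\tau$ is large.
\end{proof}

\section{Conclusions}\label{Sec5}

For fully actuated plants that are linear or have an irreducible linearization, the optimal worst-case update rate under unknown bounded time-varying delays is $1/h^*$. Periodic impulses approach this rate, so event triggering cannot lower it. In the nonlinear case an event is still useful for passing from local to global stability. Without full actuation, event triggering can lower the worst-case rate by an arbitrarily large factor.

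We have not determined the optimal rate for a fixed finite delay bound, for delays with a prescribed bound on their derivative, or for general underactuated plants. Theorem~\ref{Th.low} gives lower bounds for the first and third of these problems.

\end{document}
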